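# A Lower Bound for the Maximum Overlap of Convex Polytopes under Rigid Motion

Claude

*Autonomous unpublished manuscript*

## Abstract

Ahn, Cheng and Reinbacher showed how to translate a convex polytope so that its overlap with another is within $\varepsilon$ of the maximum, in time independent of $\varepsilon$. They asked about rigid motions. We prove that, in every constant dimension $d\ge2$, no algorithm gives this guarantee for rigid motions in their model, a real RAM without the floor function that solves polynomial systems of constant size. If the machine may also solve a univariate equation of any degree $q$ at cost $q$, then the guarantee requires $\Omega(n^{\lfloor d/2\rfloor d(d-1)/2})$ time for polytopes with $n$ bounding hyperplanes, and $n^{O(d^3)}$ time suffices. The lower bound allows randomization and uses no complexity hypothesis. We also determine the worst-case algebraic degree of the maximum overlap of rational polytopes under rigid motion. It is $\Theta(n^{\lfloor d/2\rfloor d(d-1)/2})$.

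## 1 Introduction

A common way to compare two shapes is to move one of them until the volume of their intersection, called their *overlap*, is as large as possible. We study how the difficulty of this task changes when the shapes may rotate. The shapes are two convex polytopes in $\mathbb R^d$ with $n$ bounding hyperplanes in total, and $d\ge2$ is a constant.

Translations can be handled by combinatorial algorithms. For convex polygons, de Berg et al. [9] found the optimum in $O(n\log n)$ time, and Chan and Hair [10] reduced this to linear expected time. For $d\ge3$, Ahn, Cheng and Reinbacher [3] come within any $\varepsilon>0$ of the optimum in $O(n^{\lfloor d/2\rfloor+1}\log^d n)$ time with high probability, and in $O(n\log^{3.5}n)$ time in $\mathbb R^3$. They solve a perturbed instance exactly, so these bounds do not depend on $\varepsilon$. Their paper ends by asking for efficient exact or approximate algorithms under rigid motion.

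For rigid motions, there are approximation schemes in the plane [4], in $\mathbb R^3$ under an assumption on the size of the optimum [2], and in any fixed dimension [18]. Their running times all grow with $1/\varepsilon$. Conditional lower bounds are known for non-convex polygons under translation [1]. We know of no earlier result that excludes an exact algorithm for convex polytopes under rigid motion.

Bajaj [5] used Galois theory to show that some geometric optima cannot be expressed by radicals. The work closest to ours is by Bannister et al. [7]. They introduced computation trees that extract roots of polynomials, and they proved that certain graph drawings require polynomials of degree $\Omega(n^{0.677})$. We use a model of this kind. We determine a Galois group by the method of Harris [12], which combines double transitivity with a transposition.

Suppose that all translations are allowed, together with an $r$-dimensional group of rotations that is compact, connected and defined over $\mathbb Q$. Rigid motion is the case $r=d(d-1)/2$. We show that the maximum overlap of rational polytopes has algebraic degree $\Theta(n^{r\lfloor d/2\rfloor})$ in the worst case (Theorems 1 and 3). For $r\ge1$, every algorithm in our model whose running time is independent of $\varepsilon$ must solve a single equation of degree $\Omega(n^{r\lfloor d/2\rfloor})$ (Theorem 2). Thus the result of [3] cannot be extended by even one such rotational degree of freedom, whatever running time in $n$ is allowed.

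When an equation costs its degree, we obtain time lower bounds for rigid motion of $\Omega(n^3)$ in $\mathbb R^3$ and $\Omega(n^{12})$ in $\mathbb R^4$. In general the complexity is $n^{\Theta(d^3)}$, compared with $n^{O(d)}$ for translations. These polynomial lower bounds do not apply to algorithms whose running time may grow with $1/\varepsilon$.

## 2 Preliminaries

Our input polytopes are bounded and $d$-dimensional. A polytope is *rational* if its bounding halfspaces have rational coefficients.

A *rotation group* is a compact connected subgroup $H\subseteq SO(d)$ whose Lie algebra $\mathfrak h$ has a basis of rational matrices. We write $r=\dim H$. Examples are $SO(d)$ and the rotations of a coordinate plane. The group $H$ is the set of real points of an irreducible $r$-dimensional complex variety $H_{\mathbb C}$ defined over $\mathbb Q$ [16]. A *motion* is a pair $(R,\alpha)\in H\times\mathbb R^d$, and

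$$\mathrm{opt}=\max_{R,\alpha}\ \mathrm{vol}\big((RP_1+\alpha)\cap P_2\big).$$

For fixed $R$, the $d$th root of the overlap is concave in $\alpha$ on its support, by the Brunn–Minkowski inequality. If both polytopes are symmetric about the origin, it is also even, so $\alpha=0$ is optimal.

A *root RAM* is a real RAM with rational constants, separate integer registers for addressing, and no floor function. In unit time it performs $+,-,\times,/$, compares two numbers, takes a real $k$th root for any integer $k$, or draws a uniform random number from $[0,1]$. It also has a *root operation*. Given the coefficients of a polynomial of degree $q\ge1$ and an integer $j$, this operation returns the $j$th smallest real root, if there is one, in time $q$.

An algorithm is *bounded* if its radicals and root operations have degree $O(1)$. Cylindrical algebraic decomposition [8] solves a polynomial system of constant size with $O(1)$ such operations. So bounded algorithms include those in the model of [3].

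A *section* of a group is a quotient of a subgroup. Let $M\ge5$, and let $y$ be algebraic over a field $K$ of characteristic zero. We call $y$ *$M$-hard over $K$* if the alternating group $\mathrm{Alt}(M)$ is a section of the Galois group of its minimal polynomial. Such an element has degree at least $M$, because $M!/2>(M-1)!$. We need three standard facts.

**Lemma 1** *Let $K=K_0\subseteq\dots\subseteq K_l$, where each field arises from the previous one by adjoining a radical or a root of a polynomial of degree less than $M$. Then no element of $K_l$ is $M$-hard over $K$.*

*Proof.* Consider the finite groups that do not have $\mathrm{Alt}(M)$ as a section. Since $\mathrm{Alt}(M)$ is simple and non-abelian, this class is closed under sections and extensions. It contains $\mathrm{Sym}(M-1)$ and all solvable groups. Let $L_i$ be the normal closure of $K_i$ over $K$. The field $L_{i+1}$ lies in the splitting field over $L_i$ of the conjugates of the polynomial used in that step. So $\mathrm{Gal}(L_{i+1}/L_i)$ is a section of a product of groups in the class. Hence $\mathrm{Gal}(L_l/K)$ and its quotients are in the class. ◻

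**Lemma 2** *Let $K\subseteq\mathbb R$. Let $y(t)$ be a semialgebraic function of small $t>0$ whose germ is algebraic over $K(t)$. If $y(t)$ has a finite limit as $t\to0$ and this limit is $M$-hard over $K$, then the germ is $M$-hard over $K(t)$.*

*Proof.* Expand $y$ as a Puiseux series, and let $L$ be its splitting field over $K(t)$ inside the complex Puiseux series. The lowest exponent of $t$ is a valuation on $L$. Taking constant terms identifies the residue field $\bar L$ with a subfield of $\mathbb C$ that contains the limit. The residue field of $K(t)$ is $K$. The extension $\bar L/K$ is normal, and its Galois group is a quotient of the decomposition subgroup of $\mathrm{Gal}(L/K(t))$ [15, Section II.9]. A section of a section is a section. ◻

**Lemma 3** (Hilbert's irreducibility theorem [17, Chapter 3]) *Let $\Pi$ be a monic irreducible polynomial over $\mathbb Q(T_1,\dots,T_e)$. The rational points at which $\Pi$ specializes to an irreducible polynomial over $\mathbb Q$ with the same Galois group are dense in $\mathbb R^e$.*

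## 3 Overview

A translation does not change the facet normals. The vertices of the intersection therefore move linearly, and the overlap is piecewise polynomial of degree at most $d$. This is why equations of constant degree suffice in [3]. Under rotation, a vertex formed by facets of both polytopes has a varying denominator, the determinant of its normals. There can be $N=\Theta(n^{\lfloor d/2\rfloor})$ such vertices.

Many denominators do not by themselves make the optimum hard. They might cancel, the equations for a critical point might factor, or the global maximum might lie in a simpler piece of the overlap function. We deal with these possibilities in turn.

In Section 4.1 we construct two polyhedral surfaces such that the volume between them, as a function of a tilt, has $N$ distinct poles. In Section 4.2 we place flattened copies of these surfaces, and some simpler ones, on the facets of a fixed polytope. A parameter $t$ controls the flattening. As $t\to0$, the maximum overlap problem becomes the minimization of an explicit *convex* function $F$ on $\mathfrak h$, so we can identify the global optimum. In Section 4.3 we show that the rational formula for $F$ has $M\ge N^r$ complex critical values with Galois group $\mathrm{Sym}(M)$. Lemmas 2 and 3 carry this hardness back to a rational $t>0$.

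In Section 5 we apply Lemma 2 again, with $\varepsilon$ in place of $t$. This shows that an algorithm with running time independent of $\varepsilon$ faces the same obstruction as an exact one.

## 4 Construction

Fix a rotation group with $r\ge1$. A *bump* is a pair $(f,h)$ of functions on $\mathbb R^{d-1}$, each the minimum of finitely many rational affine functions, such that $f(x)-h(x)\le C-c\|x\|$ for some $C,c>0$. We write $a_+=\max\{a,0\}$.

### 4.1 A bump with many poles

We start from the dual of a cyclic polytope. To exclude cancellation, we use a familiar fact about the volume of a simple polytope as a polynomial in its constant terms; compare Lawrence [14].

**Lemma 4** *For every large $\nu$, there is a bump defined by $\nu+2(d-1)$ affine functions, with $f-h\le C-\|x\|$, such that*

$$\psi(\theta)=\int_{\mathbb R^{d-1}}\big(f(x)+\theta x_1-h(x)\big)_+\,dx$$

*equals $\psi_0(\theta)+g_0(\theta)$ near $\theta=0$. Here $g_0\in\mathbb Q[\theta]$ has degree at most $d$, and $\psi_0\in\mathbb Q(\theta)$ vanishes at infinity and has at least $N=\Omega(\nu^{\lfloor d/2\rfloor})$ distinct poles.*

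*Proof.* Let $\ell_i(x)=i^d+\sum_{j=1}^{d-1}i^jx_j$ for $i\in[1,\nu]$. Form a set $I$ of $d$ indices by taking $\lfloor d/2\rfloor$ pairs $\{2a,2a+1\}\subseteq[2,\nu]$ and adding the index $1$ if $d$ is odd. There are $N=\Omega(\nu^{\lfloor d/2\rfloor})$ such sets. Each defines a point $(x,z)$ through

$$\prod_{i\in I}(y-i)=y^d+\sum_{j=1}^{d-1}x_jy^j-z.$$

The product is positive at the integers in $[1,\nu]\setminus I$. So $(x,z)$ is a vertex of the graph of $\min_i\ell_i$, and it lies on exactly the $d$ hyperplanes indexed by $I$.

Let $h$ be the minimum of the $\ell_i$ with $i$ even. Let $f$ be the minimum of the $\ell_i$ with $i$ odd and the functions $L'\pm Lx_j$ for $j\in[1,d-1]$. Choose $L$ so large that $f-h+2\|x\|$ is bounded above. Then choose $L'$ so large that the new hyperplanes pass strictly above the $N$ vertices. These vertices, and a bound $f-h\le C-\|x\|$, survive the small rational perturbations below.

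We first perturb the gradients $a_i$ of the $\ell_i$. Let $D_I(\theta)$ be the determinant with rows $(1,a_i)$, $i\in I$, after $\theta$ is added to $a_{i1}$ for each odd $i$. Then

$$D_I(\theta)=\sum_{i\in I}\kappa_{I,i}\,a_{i1}+\theta\sum_{i\in I,\ i\text{ odd}}\kappa_{I,i},$$

where the cofactors $\kappa_{I,i}$ are non-zero polynomials in the $a_{ij}$ with $j\ge2$. The coefficient of $\theta$ is also a non-zero polynomial. Indeed, it is a determinant whose first two columns are the all-ones vector and the indicator of the odd indices, and these are independent because $I$ contains both parities. Choose the $a_{ij}$, $j\ge2$, so that none of these polynomials vanishes. Then $D_I$ has one root $\theta_I$, which is a linear form in the $a_{i1}$ with support $I$. Choose the $a_{i1}$ so that the $N$ roots are distinct.

Take a box $\Lambda$ whose interior contains $\{x:f(x)+\theta x_1\ge h(x)\}$ for all $|\theta|\le1/2$. Take a height $z_0$ strictly below all these graphs over $\Lambda$. Define

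$$Q(\theta,b)=\{(x,z):x\in\Lambda,\ z_0\le z\le\min\{f(x)+\theta x_1,h(x)\}\},$$

where $b$ lists the constant terms of all the defining inequalities. The sum $\psi(\theta)+\mathrm{vol}(Q(\theta,b))=\int_\Lambda(f+\theta x_1-z_0)\,dx$ is affine in $\theta$.

Perturb $b$ so that every vertex of $Q(0,b)$ lies on exactly $d$ of the hyperplanes. The combinatorial type is then constant for nearby $(\theta,b)$. Only one column of the linear system for a vertex depends on $\theta$. By Cramer's rule, each vertex coordinate is linear in $b$, with coefficients in $\mathbb Q(\theta)$ that are $O(\theta)$ at infinity. After triangulating, we see that the volume is a homogeneous polynomial of degree $d$ in $b$, with coefficients in $\mathbb Q(\theta)$ that are $O(\theta^d)$ at infinity. This gives the decomposition $\psi=\psi_0+g_0$.

Finally, take the mixed difference of the volume in the variables $b_i$, $i\in I$, with a small step $\eta$. By inclusion–exclusion, it is the volume $\eta^d/|D_I(\theta)|$ of a parallelepiped at the vertex indexed by $I$. So the coefficient of $\prod_{i\in I}b_i$ is $\pm1/D_I(\theta)$. The residue of the volume formula at $\theta_I$ is therefore a non-zero polynomial in $b$. Choose a nearby rational $b$ at which none of the $N$ residues vanishes. ◻

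### 4.2 How the polytopes work

A *frame* is a rational orthonormal basis $(u,v_1,\dots,v_{d-1})$. Its *form* is the linear function $A\mapsto\langle u,Av_1\rangle$ on $\mathfrak h$. Since $A$ is skew-symmetric, rotating $u$ and $v_1$ in their plane preserves the form. So each form belongs to frames with infinitely many different vectors $u$.

Choose $2r-1$ forms $\theta_1,\dots,\theta_{2r-1}$, any $r$ of which are linearly independent. They can be chosen one at a time. Rational frames are dense in $SO(d)$, and for each non-zero $A\in\mathfrak h$, the equation $\langle u,Av_1\rangle=0$ defines a closed nowhere dense subset of $SO(d)$. We use $\theta_1,\dots,\theta_r$ as coordinates on $\mathfrak h$. The other forms are rational combinations of them.

A *gadget* consists of a frame and a bump. For each $s\in[1,r]$, we create one *long* gadget with form $\theta_s$ and the bump of Lemma 4. For each $s\in[1,2r-1]$, we create $d+1$ *short* gadgets, one with form $-\theta_s$ and $d$ with form $\theta_s$. Their bumps are chosen in Section 4.3. We pick the frames so that the vectors $u$ are pairwise non-parallel.

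Take rational unit vectors $\mathbf n_0,\dots,\mathbf n_d$, not parallel to any $u$, such that any $d$ of them are independent. Take distinct rationals $c_0,\dots,c_d$ slightly greater than $1$. Let $P_0$ be the polytope defined by $|\langle\mathbf n_i,p\rangle|\le c_i$ for all $i$ and $|\langle u,p\rangle|\le1$ for all gadgets. Each of the points $u$ and $c_i\mathbf n_i$ lies in $P_0$ and on just one bounding hyperplane.

An orthogonal symmetry of $P_0$ maps each $\mathbf n_i$ to $\pm\mathbf n_i$, because only two facets are at distance $c_i$ from the origin. The signs agree, because the unique linear relation among the $\mathbf n_i$ involves all of them. So the only such symmetries are $\pm\mathrm{Id}$. Fix a rational $\delta>0$ such that the closed balls of radius $2\delta$ around the points $\pm u$ are disjoint and each meets just one bounding hyperplane of $P_0$.

For $t>0$, each gadget assigns local coordinates $(x,z)$ to a point $p$ as follows:

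$$\begin{aligned}\text{long:}\quad p&=(1+t^4z)\,u+t\,x_1v_1+t^2\sum_{j\ge2}x_jv_j,\\ \text{short:}\quad p&=(1+t^3z)\,u+\delta v_1+t^2\sum_{j\ge1}x_jv_j.\end{aligned}$$

Both maps multiply volumes by $t^{2d+1}$. We define two polytopes.

- $P_1(t)$ consists of the points $p$ such that $|\langle\mathbf n_i,p\rangle|\le c_i-t$ for all $i$, and both $p$ and $-p$ satisfy $z\le f(x)$ in every gadget.
- $P_2(t)$ consists of the points $p$ such that $|\langle\mathbf n_i,p\rangle|\le c_i$ for all $i$, and both $p$ and $-p$ satisfy $z\le h(x)$ in every gadget.

They are symmetric about the origin and have $2r\nu+O(1)$ bounding hyperplanes, with coefficients in $\mathbb Q(t)$. Every inequality of a gadget differs from $\langle u,p\rangle\le1$ by $O(t)$ in its coefficients. So both polytopes tend to $P_0$ as $t\to0$. In this limit the gadgets are fixed, and implied constants may depend on them.

For a gadget with form $\theta$, put $\sigma_A(x)=\theta(A)x_1$ if it is long and $\sigma_A(x)=\delta\theta(A)$ if it is short. Define the convex function $F:\mathfrak h\to[0,\infty]$ by

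$$F(A)=\sum_{\text{gadgets}}\int\big(f+\sigma_A-h\big)_+\,dx.$$

**Lemma 5** *Suppose that $F$ attains its minimum at $A^*$, where $|\theta_s(A^*)|<1$ for $s\in[1,r]$. Let $\mathrm{opt}(t)$ be the maximum overlap of $P_1(t)$ and $P_2(t)$. Then*

$$\lim_{t\to0}\frac{\mathrm{vol}(P_1(t))-\mathrm{opt}(t)}{t^{2d+1}}=2F(A^*).$$

*Proof.* By symmetry we may take $\alpha=0$. So the numerator is the minimum over $R\in H$ of the *loss* $\mathrm{vol}(RP_1(t)\setminus P_2(t))$.

Let $R=\exp(t^3A)$, with $A$ and $p$ in bounded sets. Then $R^{-1}p=p-t^3Ap+O(t^6)$. Let $(x,z)$ and $(x',z')$ be the local coordinates of $p$ and $R^{-1}p$ in some gadget. We have $x'=x+O(t)$. Since $\langle u,Au\rangle=0$, we also have $z'=z-\sigma_A(x)+O(t(1+\|x\|))$. As $f$ is Lipschitz,

$$f(x')-z'=f(x)+\sigma_A(x)-z+O\big(t(1+\|x\|)\big).\tag{1}$$

Take $A=A^*$ and a point $p\in RP_1(t)\setminus P_2(t)$. The rotation moves points by $O(t^3)$, so $|\langle\mathbf n_i,p\rangle|\le c_i$ for all $i$. By (1), one of $\pm p$ satisfies

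$$h(x)<z\le f(x)+\sigma_{A^*}(x)+O\big(t(1+\|x\|)\big)$$

in some gadget. These regions are uniformly bounded in local coordinates for small $t$, by the assumption on $A^*$. By dominated convergence, the loss is at most $(2F(A^*)+o(1))\,t^{2d+1}$.

For the reverse inequality, take any sequence $t\to0$ and optimal rotations $R_t$. We may pass to subsequences. Assume that $R_t\to R_0$. The loss tends to zero, so $R_0P_0=P_0$ and $R_0=\pm\mathrm{Id}$. Replacing $R_t$ by $R_0R_t\in H$ preserves the loss. Hence we can write $R_t=\exp(\rho_tB_t)$ with $B_t\in\mathfrak h$, $\|B_t\|=1$ and $0\le\rho_t\to0$.

We claim that $\rho_t=O(t^3)$. Suppose instead that $\rho_t/t^3\to\infty$. We may assume that the form $\theta$ of some fixed long gadget satisfies $|\theta(B_t)|=\Omega(1)$. In its frame, consider the points

$$p=(1-\zeta)u+\xi v_1+\sum_{j\ge2}y_jv_j,\qquad Ct^3\le\zeta\le(C+1)t^3,\quad \delta/2\le|\xi|\le\delta,\quad|y_j|\le t,$$

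where $\xi$ has the sign of $\theta(B_t)$. They form a box of volume $\Omega(t^{d+1})$ within distance $2\delta$ of $u$. Their local coordinates satisfy $\|x\|=O(1/t)$ and $z\le-C/t$, so they lie in $P_1(t)$ if $C$ is large enough. On the other hand,

$$\langle u,R_tp\rangle-1=-\zeta+\rho_t\big(\xi\,\theta(B_t)+O(t)\big)+O(\rho_t^2)$$

is at least a positive constant times $\rho_t$. The $x$-coordinates of $R_tp$ are $O(1/t+\rho_t/t^2)$, so $t^4h(x)=O(t^3+t^2\rho_t)=o(\rho_t)$ there. Thus $R_tp\notin P_2(t)$. The loss is then $\Omega(t^{d+1})$, which contradicts the upper bound and proves the claim.

We may now assume that $R_t=\exp(t^3A_t)$ with $A_t\to A$. Fix a gadget and a pair $(x,z)$ with $h(x)<z<f(x)+\sigma_A(x)$. The point with these local coordinates tends to $u$ or $u+\delta v_1$, and it lies outside $P_2(t)$. By (1) and the choice of $\delta$, it lies in $R_tP_1(t)$ for small $t$. Apply Fatou's lemma in each of the disjoint balls around the points $\pm u$. The lower limit of the loss divided by $t^{2d+1}$ is at least $2F(A)\ge2F(A^*)$. ◻

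### 4.3 The choice of the short gadgets

Let $\mathcal G$ be the complex vector space of polynomials $\sum_{s=1}^{2r-1}g_s(\theta_s)$ on $\mathfrak h\otimes\mathbb C=\mathbb C^r$, where each $g_s$ has degree at most $d$. Let $\mathcal D\subset\mathbb C^r$ consist of the points none of whose coordinates is a pole of $\psi_0$. For $G\in\mathcal G$, define

$$F_G=\sum_{s=1}^r\psi_0(\theta_s)+G\qquad\text{on }\mathcal D.$$

The analysis has three parts. We count the critical points of $F_G$, we determine how they are permuted as $G$ varies, and we realize a suitable $G$ with the short gadgets.

#### 4.3.1 The number of critical points

Let $G_d$ be the part of $G$ of degree $d$. Let $U\subset\mathcal G$ consist of those $G$ for which the equations $\xi_s\,\partial_sG_d(\xi)=0$, $s\in[1,r]$, have no solution $\xi\ne0$. The equations are homogeneous, so $U$ is Zariski open. It contains $\sum_{s\le r}\theta_s^d$. Define

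$$X=\{(A,G)\in\mathcal D\times U:\nabla F_G(A)=0\},$$

and let $\pi:X\to U$ be the projection.

The equations of $X$ determine the linear part of $G$ from $A$ and the remaining part $\tilde G$. So $(A,\tilde G)$ are coordinates on $X$, and $X$ is smooth and irreducible of dimension $\dim\mathcal G$. Up to sign, the Jacobian of $\pi$ is $J=\det\mathrm{Hess}\,F_G(A)$. Let $Y\subset X$ be the zero set of $J$, and let $\Delta=\pi(Y)$.

**Lemma 6** *The map $\pi$ is proper with finite fibers. Over $U\setminus\Delta$, it is a covering with $M\ge N^r$ sheets.*

*Proof.* Take $(A_i,G_i)\in X$ with $G_i\to G\in U$. Suppose that $\|A_i\|\to\infty$ and $A_i/\|A_i\|\to\xi$. If $\xi_s\ne0$, then $\psi_0'(\theta_s(A_i))\to0$. Dividing the $s$th equation by $\|A_i\|^{d-1}$ gives $\partial_sG_d(\xi)=0$ in the limit. This contradicts $G\in U$. So the $A_i$ are bounded. Then $\psi_0'(\theta_s(A_i))=-\partial_sG_i(A_i)$ is bounded too, and no coordinate approaches a pole. Hence $\pi$ is proper. Its fibers are compact affine varieties and are therefore finite.

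Take $G=\sum_{s\le r}(\theta_s^d-\lambda\theta_s)$. The equations separate into $r$ copies of $\psi_0'(\theta)+d\,\theta^{d-1}=\lambda$. The left side has at least $N$ poles, so for generic $\lambda$ there are at least $N$ simple solutions. This gives $N^r$ critical points with $J\ne0$, and they persist for nearby $G$.

In particular $Y\ne X$, so $\Delta$ is a proper Zariski closed subset of $U$. Over its connected complement, $\pi$ is a proper local homeomorphism and hence a covering. ◻

#### 4.3.2 The monodromy

Loops in $U\setminus\Delta$ permute the $M$ sheets. These permutations form the *monodromy group*. The use of $2r-1$ forms below is the pigeonhole argument known from real phase retrieval [6].

**Lemma 7** *The monodromy group is $\mathrm{Sym}(M)$.*

*Proof.* We first show that, for $A\ne A'$, the linear map

$$\mathcal G\to\mathbb C^{2r},\qquad G\mapsto(\nabla G(A),\nabla G(A'))\tag{2}$$

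is surjective. Suppose that $B\cdot\nabla G(A)+B'\cdot\nabla G(A')=0$ for all $G$. The choices $G=\theta_s$ give $B'=-B$. The choices $G=\theta_s^2$ then give $\theta_s(B)\,\theta_s(A-A')=0$ for all $s\in[1,2r-1]$. At most $r-1$ of the forms vanish at $A-A'$. So $r$ of them vanish at $B$, and $B=B'=0$.

It follows that the triples $(A,A',G)$, where $A\ne A'$ are critical points of $F_G$, form a bundle of affine spaces over an irreducible base. The triples with $G\in U\setminus\Delta$ form a Zariski open subset, which is therefore connected. So the monodromy group is doubly transitive. It remains to find one transposition in it.

The set $Y$ is non-empty. To see this, take $A\in\mathcal D$ with $\theta_1(A)\ne0$ and $\psi_0''(\theta_1(A))\ne0$. In $G=\sum_{s\le r}(a\theta_s^d-\lambda_s\theta_s)$, choose $a\ne0$ to make the first diagonal entry of the Hessian vanish, and choose the $\lambda_s$ to make $A$ critical.

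The function $J$ has no repeated factor. Indeed, extend $\theta_1^2/2,\dots,\theta_r^2/2$ to a basis for the polynomials $\tilde G$, and let $\beta_1,\dots,\beta_r$ be the corresponding coordinates. Then $J$ has degree one in each $\beta_s$, and the coefficient of $\beta_1\cdots\beta_r$ is $1$. A repeated factor would involve no $\beta_s$ and so would divide $1$. Thus $dJ\ne0$ on a dense open subset of the hypersurface $Y$. At these points the Hessian has a non-zero adjugate, so it has rank $r-1$.

Since $\pi$ has finite fibers, $\Delta$ is a hypersurface. Take a generic point $G$ of one of its components. By generic smoothness, $\Delta$ is smooth at $G$, and at every $(A,G)\in Y$ we have $dJ\ne0$ and $\pi$ maps $Y$ locally isomorphically onto $\Delta$. At such a point, let $B$ span the kernel of the Hessian. The image of $d\pi$ has codimension one, so it is the tangent space of $\Delta$. Differentiating $\nabla F_G(A)=0$ and using the symmetry of the Hessian shows that this image is

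$$\{\dot G\in\mathcal G:B\cdot\nabla\dot G(A)=0\}.$$

Two distinct points of $Y$ over $G$ would give two proportional functionals $B\cdot\nabla\dot G(A)$ and $B'\cdot\nabla\dot G(A')$. This contradicts the surjectivity of (2). So exactly one point over $G$ lies in $Y$.

At that point, $J$ vanishes to first order and the kernel of $d\pi$ is transverse to $Y$. Hence $\pi$ is a fold, with local form $(y_1,y_2,\dots)\mapsto(y_1^2,y_2,\dots)$. As $\pi$ is proper, a small loop around $\Delta$ near $G$ exchanges two sheets and fixes all others. ◻

#### 4.3.3 The weights

We assume that $\nu$ is large enough that $M\ge5$.

**Lemma 8** *The bumps of the short gadgets can be chosen so that Lemma 5 applies and $F(A^*)$ is $M$-hard over $\mathbb Q$.*

*Proof.* Let $\Pi(G,y)=\prod_A(y-F_G(A))$, where $A$ runs over the $M$ critical points. This is the characteristic polynomial of $F_G(A)$ for the extension of function fields given by $\pi$. Everything is defined over $\mathbb Q$, so its coefficients lie in $\mathbb Q(\mathcal G)$.

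Along a sheet $A(G)$, the derivative of the critical value in the direction $\theta_s\in\mathcal G$ is $\theta_s(A(G))$. So different sheets have different critical values for generic $G$. The Galois group of $\Pi$ over $\mathbb C(\mathcal G)$ is then the monodromy group [12]. By Lemma 7 it is $\mathrm{Sym}(M)$, and hence so is the Galois group over $\mathbb Q(\mathcal G)$.

Give a short gadget the bump $h=0$ and $f=\tau-\max\{|x_1|/a,|x_2|,\dots,|x_{d-1}|\}$, with $a>0$. If its form is $\theta$, it contributes $(2^{d-1}a/d)(\tau+\delta\theta)_+^d$ to $F$. So for any positive rational weights $w_{s,j}$, we can arrange that

$$F=\sum_{s=1}^r\psi(\theta_s)+\sum_{s=1}^{2r-1}\Big(w_{s,0}(1-\delta\theta_s)_+^d+\sum_{j=1}^dw_{s,j}(j+\delta\theta_s)_+^d\Big).$$

On a neighborhood of $0$ that does not depend on $w$, this equals $F_{G(w)}$ for some $G(w)\in\mathcal G$. For each $s$, the $d+1$ powers form a basis of the polynomials of degree at most $d$ in $\theta_s$. So $w\mapsto G(w)$ extends to a surjective affine map defined over $\mathbb Q$.

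At $0$, the first power has negative derivative and the others have positive derivative. We can thus choose positive weights $w^0$ so that, for each $s$, the terms in $\theta_s$ have total derivative zero at $0$. Then $0$ is a critical point of $F$. Its Hessian is positive definite, since $\psi$ is convex and each power has positive second derivative. By the implicit function theorem, for all $w$ near $w^0$ there is a critical point $A^*$ near $0$. It is a global minimum because $F$ is convex.

The corresponding polynomials $G(w)$ fill an open set of real points of $\mathcal G$. By Lemma 3, this set contains a rational $G\in U\setminus\Delta$ for which $\Pi(G,y)$ is irreducible with Galois group $\mathrm{Sym}(M)$. This $G$ equals $G(w)$ for a rational $w$ near $w^0$, and $F(A^*)$ is a root of $\Pi(G,y)$. ◻

We now fix $t$. The volume of a polytope is a semialgebraic function of its coefficients, defined over $\mathbb Q$. By the Tarski–Seidenberg theorem, so is $\mathrm{opt}(t)$, and its germ is algebraic over $\mathbb Q(t)$. The germ of $\mathrm{vol}(P_1(t))$ lies in $\mathbb Q(t)$. By Lemmas 2, 5 and 8, the germ of $\mathrm{opt}(t)$ is $M$-hard over $\mathbb Q(t)$.

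Its minimal polynomial vanishes at $\mathrm{opt}(t)$ for all small $t$. Lemma 3 gives a small rational $t>0$ at which this polynomial stays irreducible and keeps its Galois group. Taking $\nu$ as large as $n$ permits, we obtain the following.

**Theorem 1** *Let $d\ge2$, and let $H\subseteq SO(d)$ be a rotation group of dimension $r\ge1$. For every large $n$, there are two rational convex polytopes with at most $n$ bounding hyperplanes whose maximum overlap is $M$-hard over $\mathbb Q$, where $M=\Omega(n^{r\lfloor d/2\rfloor})$. In particular, its algebraic degree is at least $M$.*

## 5 Lower bounds for algorithms

Fix the polytopes and the number $M$ from Theorem 1. An algorithm *succeeds* for $\varepsilon$ if it reports either a number within $\varepsilon$ of $\mathrm{opt}$ or a motion with overlap at least $\mathrm{opt}-\varepsilon$. An exact algorithm succeeds for every $\varepsilon$.

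**Theorem 2** *Suppose that, for some $T$ and for arbitrarily small values of $\varepsilon>0$, a root RAM algorithm succeeds on these polytopes within time $T$ with probability at least $1/2$. Then one of these runs uses a root operation of degree at least $M$. Hence $T=\Omega(n^{r\lfloor d/2\rfloor})$, and no bounded algorithm has such a guarantee for large $n$.*

*Proof.* Suppose that the successful runs use only root operations of degree less than $M$. The overlap of a reported motion can be evaluated with arithmetic and comparisons in time bounded in terms of $n$. After increasing $T$, we may therefore assume that the output is a number.

Let $\varepsilon_i\to0$ be values for which the guarantee holds. The algorithm uses at most $T$ random numbers, which we collect in $\omega\in[0,1]^T$. For each $i$, the successful $\omega$ have measure at least $1/2$. So the $\omega$ that succeed for infinitely many $i$ also have measure at least $1/2$. Fix one whose coordinates are algebraically independent, and put $K=\mathbb Q(\omega)$. A purely transcendental extension preserves Galois groups, so $\mathrm{opt}$ is $M$-hard over $K$.

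Now regard $\varepsilon$ as a variable. A semialgebraic function has constant sign on some interval $(0,\varepsilon_0)$. By induction on the number of steps, the algorithm executes the same instructions up to time $T$ for all small $\varepsilon$, and each real register holds a semialgebraic function of $\varepsilon$. This common run is that of infinitely many successful $\varepsilon_i$. So it stops, and its output $y(\varepsilon)$ tends to $\mathrm{opt}$.

The germs of the registers arise from $K(\varepsilon)$ by field operations, radicals, and roots of polynomials of degree less than $M$. By Lemma 1, the germ of $y$ is not $M$-hard over $K(\varepsilon)$. This contradicts Lemma 2. ◻

In the model of [3], the running time must therefore grow with $1/\varepsilon$. For deterministic algorithms we can bound the rate.

**Corollary 1** *Suppose that a deterministic bounded algorithm succeeds for every $\varepsilon>0$. For each large $n$, it takes $\Omega(\log\log(1/\varepsilon))$ time on the polytopes of Theorem 1 as $\varepsilon\to0$. The constant may depend on the algorithm and the polytopes.*

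*Proof.* Take a run of length $T$, and let $E\subseteq(0,1)$ be the set of values of $\varepsilon$ that follow it. By Theorem 2, $\inf E>0$. The set $E$ is defined by an existential formula in $O(T)$ variables, whose polynomials have bounded degree and integer coefficients of $2^{O(T)}$ bits. Quantifier elimination [8, Chapter 14] describes $E$ by univariate integer polynomials whose coefficients have $2^{O(T)}$ bits. The number $\inf E$ is a non-zero root of one of them, so Cauchy's bound gives $\inf E\ge2^{-2^{O(T)}}$. ◻

## 6 Upper bounds

We show that the degree in Theorem 1 is optimal up to a constant factor, and that the exponent in Theorem 2 has the right order for rigid motion.

Write the inequalities of $(RP_1+\alpha)\cap P_2$ as an $n\times(d+1)$ matrix. Let $\mathcal M$ consist of its minors of order $d+1$ and the minors of order $d$ formed by the normals. These are $O(n^{d+1})$ polynomials of constant degree in $(R,\alpha)$. A *sign class* is a maximal set of motions on which they all have fixed signs.

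**Lemma 9** *On each sign class, the overlap equals $|V/W|$, where $W$ does not vanish and $V,W$ are polynomials of degree $O(n^{\lfloor d/2\rfloor})$ in $R$ and $O(1)$ in $\alpha$. They have rational coefficients if the polytopes are rational.*

*Proof.* The signs determine which $d$-tuples of hyperplanes give vertices and which hyperplanes contain each vertex. So they determine the face lattice. If the intersection is not $d$-dimensional, take $V=0$ and $W=1$. Otherwise, the face lattice determines a bottom-vertex triangulation, which we orient coherently. The signed volumes of its simplices then have a common sign.

By Cramer's rule, each vertex has homogeneous coordinates of constant degree, and its denominator depends on $R$ alone. There are $O(n^{\lfloor d/2\rfloor})$ vertices by the upper bound theorem. Let $W$ be the product of their denominators, and add the signed volumes over this common denominator. ◻

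**Theorem 3** *Let $H\subseteq SO(d)$ be a rotation group of dimension $r\ge0$, and let $P_1,P_2$ have $n$ bounding hyperplanes.*

*(i) If the polytopes are rational, then $\mathrm{opt}$ has degree $O(n^{r\lfloor d/2\rfloor})$ over $\mathbb Q$.*

*(ii) A root RAM can compute $\mathrm{opt}$ and an optimal motion in $n^{O(d^3)}$ time.*

*Proof.* Consider (i). Let $g^*$ be an optimal motion. Let $Z_0\subseteq H_{\mathbb C}\times\mathbb C^d$ be the common zero set of the members of $\mathcal M$ that vanish at $g^*$. Let $Z_{i+1}$ be the singular locus of $Z_i$, and let $Z$ be the last of these varieties that contains $g^*$. Then $Z$ is defined over $\mathbb Q$ and is smooth at $g^*$, of some local dimension $e$.

The equations of $Z_0$ have constant degree, and there are at most $r+d$ passages to a singular locus. In a fixed number of variables, the radical and the minimal primes of an ideal generated in bounded degree are again generated in bounded degree [11]. By the Jacobian criterion, the ideal of $Z$ therefore has generators of degree $O(1)$.

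Near $g^*$, the real points of $Z$ form an $e$-dimensional manifold inside the sign class of $g^*$. Take $V$ and $W$ from Lemma 9 for this class. Let $Z^\circ$ be the set of smooth points of $Z$ that have local dimension $e$ and satisfy $W\ne0$. Since $\mathrm{opt}>0$, the point $g^*$ is critical for $V/W$ on $Z^\circ$.

The critical set is cut out in $Z^\circ$ by minors of the Jacobian matrix of the generators, extended by the row $W\nabla V-V\nabla W$. So it is an open subset of a subvariety of $H_{\mathbb C}\times\mathbb C^d$ whose equations have degree at most $D=O(n^{\lfloor d/2\rfloor})$ in $R$ and $O(1)$ in $\alpha$. Embed $H_{\mathbb C}\times\mathbb C^d$ by all monomials up to these degrees. This Segre–Veronese image has degree $O(D^r)$, and the equations become linear. By Bézout's inequality [13], the critical set has $O(D^r)$ irreducible components.

The function $V/W$ is constant on each component. So there are $O(D^r)$ critical values, and the automorphisms of $\mathbb C$ permute them. One of them is $\pm\mathrm{opt}$, which proves (i).

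Consider (ii). For $s$ polynomials of degree at most $D$ in $k$ variables, one can list the realizable sign conditions, find sample points for them, and eliminate all but one variable from an existential formula in $(sD)^{O(k)}$ arithmetic operations [8]. Here $k=O(d^2)$ and $s,D=n^{O(d)}$.

List the $n^{O(d^3)}$ sign classes. For each, compute $V$ and $W$, and eliminate $(R,\alpha)$ from its sign conditions together with $y^2W^2=V^2$ and $y\ge0$. Root operations on the resulting univariate polynomials give the largest attained value of $y$, which is $\mathrm{opt}$. A sample point with this value of $y$, evaluated by one more root operation, is an optimal motion. ◻

## 7 Discussion

Among the motion groups considered here, translations are the only one for which equations of constant degree give a running time independent of $\varepsilon$. Each rotational degree of freedom multiplies the necessary degree by $\Theta(n^{\lfloor d/2\rfloor})$.

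Our degree bounds match, but the time bounds for rigid motion agree only up to a constant factor in the exponent. Can an optimal rigid motion in $\mathbb R^3$ be found in nearly cubic time on a root RAM? We have not bounded the length of the coefficients in Theorem 1, and our model excludes the floor function and trigonometric functions. It would be interesting to know whether coefficients of $O(\log n)$ bits suffice, and whether those operations help.
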